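# Exact multifractal dimensions for the Calogero–Moser random matrix ensemble with Gibbs-distributed positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the multifractal dimensions $D_q$, $q>1/2$, of the bulk eigenfunctions of the rational Calogero–Moser ensemble at every coupling $g>0$. The ensemble is taken with its original measure: Gaussian momenta and Gibbs-distributed positions in a harmonic trap. The dimensions are those of the mean moments at a given position and energy. We prove that they exist and are given by a nonlinear integral equation in a strip. For strong multifractality the perturbation series converges. Its first term is the formula of Bogomolny and Giraud, and we compute the second. For weak multifractality we prove $D_q=1-q/g^2+o(g^{-2})$. The variant with equally spaced positions is not covered.

## I. Introduction

At an Anderson transition, eigenfunctions are neither confined to a few sites nor spread evenly over the sample. Their moments decay as nontrivial powers of the system size, $\langle\sum_m|\Psi_m|^{2q}\rangle\sim N^{-(q-1)D_q}$, and the exponents $D_q$ are basic characteristics of the critical point [1].

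The simplest models with this behavior are matrices with a random diagonal and off-diagonal elements that decay as the inverse distance. Levitov traced their criticality to resonances occurring on all length scales [2]. Exact exponents are known for Dirac fermions in a random magnetic field [3]. For critical random matrices, however, the published analytical results on the function $D_q$ that we know of are low orders of expansions at small or large coupling [4].

Bogomolny, Giraud and Schmit built critical ensembles from Lax matrices of integrable particle systems [5]. For equally spaced particles, Bogomolny and Giraud [6] computed the leading terms of the dimensions. In the rational Calogero–Moser ensemble they found, for small $g$ and $q>1/2$,
$$D_q\approx 4g\varrho(E)\frac{\sqrt\pi\,\Gamma(q-1/2)}{\Gamma(q)},\tag{1}$$
where $\varrho$ is the density of the diagonal elements. In the Ruijsenaars–Schneider ensemble they found, for $g$ near $1$,
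$$D_q\approx 1-q(1-g)^2.\tag{2}$$
Both formulas come from expanding at fixed $N$ and reading off the coefficient of $\ln N$. Related work treats $q<1/2$ at the same order [7], conjectures a relation between $D_1$ and the level compressibility [8], and proposes a heuristic interpolation in $q$ [9].

Here we take $N\to\infty$ at fixed coupling and find the exponents exactly. We use the rational Calogero–Moser ensemble as it was defined in [5]. It consists of the $N\times N$ matrices
$$M_{mn}=p_m\delta_{mn}+ig\,\frac{1-\delta_{mn}}{x_m-x_n},\qquad \text{with density }\propto\exp\Big(-\frac12\operatorname{Tr}M^2-\frac1{2N^2}\sum_mx_m^2\Big).\tag{3}$$
The $p_m$ are independent standard Gaussian variables. The matrices of [6] are obtained by freezing the positions at $x_m=m$.

Let $\lambda_j$ and $\Psi(j)$ be the eigenvalues and normalized eigenvectors of $M$. The trap makes the system inhomogeneous, so we study the local moments
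$$P_q(\xi,E)=\Big\langle\sum_{m,j}|\Psi_m(j)|^{2q}\,\delta(N\xi-x_m)\,\delta(E-\lambda_j)\Big\rangle .\tag{4}$$
Their exponents depend on $g,\xi,E$ through one parameter $a\in(0,1)$, defined by
$$a=\frac b{1+b},\qquad be^b=\kappa:=g\,e^{\,g-(\xi^2+E^2)/2}.\tag{5}$$

Let $S$ be the strip of points $\mu=u+iy$ with $|y|\le1/2$. Let $\mathfrak m=\mathfrak m_1+\mathfrak m_2$, where $\mathfrak m_1$ is length on the real axis and $\mathfrak m_2$ is area on $S$. Put $d=1$ on the real axis and $d=2$ off it, and define
$$\phi(\mu)=\ln|1+\mu^{-2}|,\qquad \nu_0=\frac1\pi\Big(\frac a{1-2a|y|}\Big)^{d}\,\mathfrak m .$$
A star between $\phi$ and a measure denotes convolution in the plane. "Symmetric" means invariant under $\mu\mapsto\bar\mu$.

**Theorem.** *Let $q>1/2$.*

*(i) For each $a\in(0,1)$ the equation*
$$v=(q-1)\phi-\phi*\big[(1-e^{-dv})\,\nu_0\big]\quad\text{on }S\tag{6}$$
*has exactly one symmetric solution with $v-(q-1)\phi$ bounded. Define $D_q(a)$ by the absolutely convergent integral*
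$$(q-1)D_q(a)=\int_S(1-e^{-dv})\,\mathrm d\nu_0,\tag{7}$$
*and by continuity at $q=1$. Then for the ensemble (3) with any $g>0$, locally uniformly in $(\xi,E)$,*
$$\lim_{N\to\infty}\frac{\ln P_q(\xi,E)}{\ln N}=-(q-1)D_q(a).$$

*(ii) $D_q$ is nonincreasing in $q$, lies in $(0,1)$, and tends to $0$ as $q\to\infty$. Moreover $D_1=1-(1-a)^2$.*

*(iii) For fixed $q$, the function $D_q(a)$ is analytic at $a=0$, and*
$$D_q=2a\,\frac{\Gamma(q-1/2)}{\sqrt\pi\,\Gamma(q)}+O(a^2),\qquad D_2=a+\frac{a^2}2\ln\frac{27}{16}+O(a^3).$$

*(iv) For fixed $q$ and $a\to1$, we have $D_q=1-q(1-a)^2+o\big((1-a)^2\big)$.*

For small $g$ we have $a=2\pi g\varrho(\xi)\varrho(E)+O(g^2)$, with $\varrho$ the standard Gaussian density. The first term in (iii) is therefore (1) multiplied by the local density of sites $\varrho(\xi)$. Part (iv) has the form (2), with $a$ in place of the Ruijsenaars–Schneider coupling. Under the same replacement, $D_1$ takes the value suggested in [6,8].

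The proof turns Levitov's resonances into exact coordinates. In Section II we write $|\Psi_m|^2$ as a product over the eigenvalues of the matrix "position times energy". These eigenvalues are the action variables of Ruijsenaars's system of solitons, antisolitons and bound states [10], and the product is a form of Wilson's Baker function [11]. In Section III we derive (6) from an insertion identity of Georgii–Nguyen–Zessin type [12]. The result is a thermodynamic Bethe ansatz equation, whose analogue without bound states appears in Spohn's treatment of the Calogero fluid [13]. Sections IV and V treat strong and weak multifractality. The probabilistic estimates are proved in the Appendix.

## II. Eigenfunctions as products over resonances

From now on $s=q-1$, $R=N/g$ and $\Lambda=\ln R$. We keep the trap fixed but allow any matrix size $n$. Put
$$X=\operatorname{diag}(x_m/N-\xi),\qquad H=M-E,\qquad L=RXH,\qquad e=(1,\dots,1)^T .$$
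Then
$$L-L^*=R[X,H]=i(ee^*-1),\qquad L^*=X^{-1}LX.\tag{8}$$
The first relation gives $\operatorname{Im}L\ge-1/2$, and the second shows that the spectrum of $L$ is symmetric. Hence the eigenvalues $\mu_\alpha=u_\alpha+iy_\alpha$ of $L$ lie in $S$.

Almost surely they are distinct and nonzero, and no two differ by $i$, since each exception is the vanishing of a nonzero polynomial in $p$. In particular $|y_\alpha|<1/2$. We write $\mu_{\bar\alpha}=\bar\mu_\alpha$. A *resonance* is a real eigenvalue ($d=1$) or a conjugate pair ($d=2$).

In $L^2(\mathbb R_+,e^{-k}\mathrm dk)$ let $\epsilon_\mu(k)=e^{i\mu k}$ and $\Pi_\mu=\epsilon_\mu\epsilon_{\bar\mu}^*$. This rank-one operator has trace $1$ and norm $(1-4y^2)^{-1/2}$.

**Lemma 1.** *There are nonzero weights with $w_{\bar\alpha}=\bar w_\alpha$ and $\tilde w_{\bar\alpha}=\overline{\tilde w_\alpha}$ such that $X$ and $H$ have the same nonzero eigenvalues as $\sum w_\alpha\Pi_{\mu_\alpha}$ and $\sum\tilde w_\alpha\Pi_{\mu_\alpha}$, respectively. They satisfy*
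$$Rw_\alpha\tilde w_\alpha=\mu_\alpha\prod_{\beta\ne\alpha}\big(1+(\mu_\alpha-\mu_\beta)^{-2}\big).\tag{9}$$
*The map from unordered sets $\{(x_m,p_m)\}$ to unordered sets $\{(\mu_\alpha,w_\alpha)\}$ is a bijection up to null sets. It takes $\prod \mathrm dx_m\mathrm dp_m/g$ to the product of the measures*
$$\frac{\mathrm du\,\mathrm dw}{|w|}\ \text{ for a real resonance},\qquad \frac{4\,\mathrm du\,\mathrm dy\,\mathrm d^2w}{|w|^2}\ \ (y>0)\ \text{ for a pair}.\tag{10}$$
*Finally, $\Phi=\sum_\alpha\phi(\mu_\alpha)$ satisfies*
$$e^{\Phi}=1+\|L^{-1}e\|^2=\big|\det(L+i)/\det L\big|^2 .\tag{11}$$

*Proof.* Let $L\epsilon_\alpha=\mu_\alpha\epsilon_\alpha$. By (8) we may normalize $e^*\epsilon_\alpha=1$, and then $\epsilon_\alpha^*\epsilon_\beta=(1+i\bar\mu_\alpha-i\mu_\beta)^{-1}$. This is the Gram matrix of the functions $\epsilon_{\mu_\alpha}$. The relation $LX=XL^*$ forces $X=\sum w_\alpha\epsilon_\alpha\epsilon_{\bar\alpha}^*$. The pair $(H^T,X^T)$ also satisfies (8), with $L^T$ in place of $L$. So $H^T=\sum\tilde w_\alpha\tilde\epsilon_\alpha\tilde\epsilon_{\bar\alpha}^*$, where the $\tilde\epsilon_\alpha$ are the eigenvectors of $L^T$, normalized in the same way.

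Put $c_\alpha=\tilde\epsilon_\alpha^T\epsilon_\alpha$. Applying $RXH$ to $\epsilon_\alpha$ gives $\mu_\alpha=Rw_\alpha\tilde w_\alpha c_\alpha\overline{c_{\bar\alpha}}$. Since $L-iee^*=L^*-i$,
$$1-ie^*(L-\lambda)^{-1}e=\prod_\beta\Big(1-\frac i{\mu_\beta-\lambda}\Big).\tag{12}$$
The residue at $\mu_\alpha$ gives $c_\alpha^{-1}=\prod_{\beta\ne\alpha}(1-i/(\mu_\beta-\mu_\alpha))$, which proves (9). For $f=L^{-1}e$, the imaginary part of $f^*Lf=f^*e$ gives $1+\|f\|^2=|1-ie^*f|^2$. Together with (12) at $\lambda=0$ and the symmetry of the spectrum, this proves (11).

Conversely, let $(\mu,w)$ be given. On the span of the $\epsilon_{\mu_\alpha}$ put $L=-i\partial_k$, $e^*f=f(0)$, $X=\sum w_\alpha\Pi_{\mu_\alpha}$ and $H=(RX)^{-1}L$. Then $X$ and $H$ are Hermitian and (8) holds. Compressing (8) to an eigenspace of $X$ shows that this space is one-dimensional and that $e$ has a component of modulus one there. So $H$ has the form (3) in a suitable eigenbasis of $X$. This inverts the map.

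For the measure we use Hamiltonian reduction [14]: the Poisson bracket of two traces of words in $RX$ and $H$ may be computed as if these matrices were canonically conjugate. Thus $\operatorname{Tr}L^k/k$ generates $\dot X=L^{k-1}X$, $\dot L=0$. Since $\operatorname{Tr}XL^j=\sum w_\alpha\mu_\alpha^j$, we get $\{\mu_\alpha,\mu_\beta\}=0$ and $\{\ln w_\alpha,\mu_\beta\}=\delta_{\alpha\beta}$. The matrix of brackets therefore has determinant one. The measure is then $|\bigwedge_\alpha \mathrm d\mu_\alpha\wedge \mathrm d\ln w_\alpha|$, which is (10). ∎

Exchanging $w$ and $\tilde w$ preserves (10) and exchanges $(X,\xi)$ with $(H,E)$. We call this *duality*.

Put $\mathcal E_\xi(A)=\frac12\operatorname{Tr}A^2+\xi\operatorname{Tr}A$, and define
$$Z_n(s)=\frac{e^{-n(\xi^2+E^2)/2}}{n!}\int e^{-\mathcal E_\xi(X)-\mathcal E_E(H)-s\Phi}\prod_{m=1}^n\frac{\mathrm dx_m\mathrm dp_m}g,\qquad r_n(s)=\ln\frac{Z_n(s)}{Z_n(0)} .$$
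The corresponding normalized average is $\langle\cdot\rangle_{n,s}$. The Gallavotti–Marchioro integral [15] states that
$$Z_n(0)=(2\pi R)^ne^{-n(n-1)/2R}/n!\,.$$
Hence $Z_{n-1}(0)/Z_n(0)$ increases with $n$. For $n=N+O(\sqrt N)$ it equals $z_0+O(N^{-1/2})$, where $z_0=ge^g/2\pi$.

To evaluate (4), add a site at $N\xi$ to a configuration of $N-1$ sites. This borders $H$ with the column $i(RX)^{-1}e$. Exactly one value of the new momentum makes the bordered matrix $\hat H$ singular, and its null vector is then $(1,-iL^{-1}e)$. By (11) the intensity at the new site is
$$|\Psi|^2=e^{-\Phi}=\prod_\alpha|1+\mu_\alpha^{-2}|^{-1}.$$
The derivative of the eigenvalue with respect to the new momentum is $|\Psi|^2$. Integrating over that momentum gives
$$P_q=\frac{e^{-(\xi^2+E^2)/2}}{g}\,\frac{Z_{N-1}(s)}{Z_N(0)}\,\big\langle e^{\mathcal E_E(H)-\mathcal E_E(\hat H)}\big\rangle_{N-1,s}.\tag{13}$$

The enlarged matrix $L$ is block triangular, and the traces $\operatorname{Tr}XL^j$ are unchanged. So bordering inserts a resonance at $\mu=0$ with $w=0$ and keeps the other $(\mu_\alpha,w_\alpha)$ fixed. Relation (9) persists by continuity. The new $\tilde w$ also vanishes, because $\hat H$ is singular.

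## III. Multifractality at arbitrary coupling

All estimates below are uniform for $(\xi,E)$ in a compact set and $s$ in a compact subset of $(-1/2,\infty)$. It suffices to consider convergent sequences of $(\xi,E)$.

Choose $\gamma\in(0,1)$ with $\gamma>-2s$ on this set, and put $\mathfrak n_d=(1+|\mu|^{-\gamma d})\mathfrak m_d$ and $\mathfrak n=\mathfrak n_1+\mathfrak n_2$. Then
$$e^{-ds\phi}\big(1+\ln_+|\mu|^{-1}\big)\,\mathfrak m\le C\mathfrak n,\qquad \mathfrak n(\text{disc of radius }r\le1)\le Cr^{1-\gamma}.\tag{14}$$

Let $B_\zeta(\mu)=(\mu-\zeta)/(\mu-\bar\zeta+i)$. Then $G(\mu,\zeta)=-\ln|B_\zeta(\mu)|$ is the Green function of the half-plane $y>-1/2$. For a symmetric measure $\rho$ on $S$,
$$\phi*\rho(\mu)=G\rho(\mu)+G\rho(\bar\mu).\tag{15}$$
On symmetric measures, $\phi$ therefore acts as a nonnegative and positive semidefinite kernel. This kernel is at most $\ln(1+4/r^2)$, where $r$ is the distance from $\mu$ to $\{\zeta,\bar\zeta\}$.

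### A. Typical configurations

Let $W_\alpha=\|w_\alpha\Pi_{\mu_\alpha}\|=e^{-\theta_\alpha}$, and define $\tilde W_\alpha=e^{-\tilde\theta_\alpha}$ similarly. By (9),
$$\theta_\alpha+\tilde\theta_\alpha=\Lambda\ell_\alpha-\ln|\mu_\alpha|+[\ln4y_\alpha^2],\qquad \ell_\alpha=1-\frac1\Lambda\sum_{\beta\ne\alpha,\bar\alpha}\phi(\mu_\alpha-\mu_\beta)\le1,\tag{16}$$
where the bracket is present only for pairs. Thus $\Lambda\ell_\alpha$ measures the range of logarithmic scales available to the resonance.

Put $K=\Lambda^8$ and $\delta=\exp(-\Lambda^{1/3})$. A *window* is a set $j\le u<j+1$ with integer $j$. A configuration is *regular* if the following conditions hold.

- **(R1)** $\|X\|,\|H\|\le\Lambda$, and each window contains at most $C\Lambda$ points $\mu_\alpha$.
- **(R2)** $\sum_\alpha(W_\alpha+\tilde W_\alpha)(1+|u_\alpha|)^{-3/2}\le C\Lambda^2$.
- **(R3)** In $|u|\le2K$ the points are at least $\delta$ apart. For each dyadic square $Q$ there, of side between $\Lambda^{-1/(1-\gamma)}$ and $1/2$, and each dyadic $\eta\in[\Lambda^{-1/2},1]$, at most $C(\eta\Lambda\mathfrak n_d(Q)+\sqrt\Lambda)$ points of type $d$ in $Q$ have $\ell_\alpha\le\eta$.
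- **(R4)** Each window in $|u|\le2K$ has at most $C\sqrt\Lambda$ points with $\min(\theta_\alpha,\tilde\theta_\alpha)\le2\sqrt\Lambda$.
- **(R5)** $\ell_\alpha\ge c>0$ whenever $|u_\alpha|\le K$, and all $|\mu_\alpha|\ge\delta$.

The next lemma is proved in the Appendix.

**Lemma 2.** *For $n=N+O(\sqrt N)$ we have $|r_n(s)|\le C\Lambda$ and $Z_{n-1}(s)/Z_n(s)\le z_0+o(1)$. With suitable constants, the configuration is regular with probability $1-o(1)$ under $\langle\cdot\rangle_{n,s}$.*

Let $\rho_N=\Lambda^{-1}\sum_\alpha\delta_{\mu_\alpha}$, and let $\rho_N^{(d)}$ be its part of type $d$.

**Lemma 3.** *Take a sequence of configurations satisfying (R1) and (R3), each translated horizontally by at most $K$. Along a subsequence, both parts of $\rho_N$ converge vaguely. If $\rho$ is the total limit, then $\ell=1-\phi*\rho$ is continuous and strictly positive on $S$. Locally uniformly, $\ell_\alpha-\ell(\mu_\alpha)\to0$, and $\phi*\rho_N\to\phi*\rho$ at points at least $\delta$ away from the $\mu_\alpha$.*

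*Proof.* Compactness and control of the distant points follow from (R1). Apply (R3) with $\eta=1$ on dyadic shells. The points at distance between $\delta$ and $r$ from a given point then contribute at most $C(r^{(1-\gamma)/2}+\Lambda^{-1/6})$ to the potential there. This proves the convergence statements. For general $\eta$, (R3) now gives $\rho\le C\ell_+\mathfrak n'$, where $\mathfrak n'$ is a translate of $\mathfrak n$ or equals $\mathfrak m$. In particular the potentials are bounded and continuous.

We use the following fact. Let $f$ be bounded and continuous on a closed half-plane or strip, positive on the boundary, and satisfy $0\le\Delta f\le Cf_+\mathfrak n'$ inside. Then $f>0$.

Indeed, $f$ is harmonic where it is negative, so $f\ge0$. Suppose $f(z)=0$, and let $\bar f$ be the mean of $f$ on a small circle of radius $r$ about $z$. The Poisson majorant gives $f(\zeta)\le2r\bar f/(r-|\zeta-z|)$ inside the circle. Hence
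$$2\pi\bar f=\int_{|\zeta-z|<r}\ln\frac r{|\zeta-z|}\,\Delta f\le Cr^{1-\gamma}\bar f .$$
So $\bar f=0$ for small $r$. The zero set of $f$ is then open and closed, which contradicts the boundary values.

By (15), $1-G\rho\ge\ell$ on $S$. The fact therefore applies to $1-G\rho$ on $y\ge-1/2$. This function equals $\ell$ on $y=1/2$, so $\ell$ is positive on both edges of $S$. The fact now applies to $\ell$ on $S$. ∎

### B. Insertion of a resonance

Let $\zeta$ lie in a fixed bounded part of the open strip, at least $\delta$ away from the points of a configuration $\omega$. Inserting a resonance at $\zeta$ multiplies $w_\beta\tilde w_\beta$ by
$$F_\beta=\prod_{\zeta'\in\{\zeta,\bar\zeta\}}\big(1+(\mu_\beta-\zeta')^{-2}\big),\qquad 0\le\ln|F_\beta|\le C\Lambda^{1/3}.$$
We put this factor on whichever weight is negligible:
$$w_\beta\mapsto w_\beta F_\beta^{\chi_\beta},\qquad \tilde w_\beta\mapsto\tilde w_\beta F_\beta^{1-\chi_\beta}.\tag{17}$$
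For $|u_\beta|\le K$, the exponent $\chi_\beta$ is $0$ if $\theta_\beta\le\sqrt\Lambda$, is $1$ if $\tilde\theta_\beta\le\sqrt\Lambda$, and is linear in $\theta_\beta$ in between. For $|u_\beta|>K$ it is $0$. Conjugate branches are used for conjugate points. The new resonance is given any weights with $\theta,\tilde\theta\ge\sqrt\Lambda$ that are consistent with (9). Call the result $\omega^+$.

**Lemma 4.** *Suppose that $\omega$ or $\omega^+$ is regular. Then $\mathcal E_\xi(X)$ and $\mathcal E_E(H)$ change by $o(1)$. At fixed positions $\mu_\beta$, the map (17) is bijective, and its Jacobian for the measure (10) is*
$$\exp\big(-d(\zeta)\,\phi*\nu_N(\zeta)+o(1)\big),\qquad \nu_N=\frac1\Lambda\sum_{|u_\beta|\le K}\frac{\delta_{\mu_\beta}}{d(\mu_\beta)\,\ell_\beta}.$$

*Proof.* In $|u|\le K$, every term of $X$ or $H$ that changes has norm at most $e^{-\sqrt\Lambda/2}$ before and after the change. There are $O(K\Lambda)$ such terms. Outside this region $|F_\beta-1|\le Cu_\beta^{-2}$, so by (R2) the total change has trace norm at most $C\Lambda^2K^{-1/2}=C\Lambda^{-2}$. With (R1) this proves the first claim.

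The map sends $\theta_\beta$ to $\theta_\beta-\chi_\beta\ln|F_\beta|$ and rotates the phase by a function of $\theta_\beta$. Its Jacobian is
$$\prod\Big(1-\frac{\ln|F_\beta|}{\theta_\beta+\tilde\theta_\beta-2\sqrt\Lambda}\Big),$$
where the product runs over the resonances with $0<\chi_\beta<1$. The denominators equal $\Lambda\ell_\beta+O(\sqrt\Lambda)\ge c\Lambda/2$, so the map is bijective. By (R1) and (R3), $\sum\ln|F_\beta|\le C\Lambda$. By (R4), the resonances in $|u|\le K$ that are missing from the product contribute only $O(\Lambda^{5/6})$ to this sum. Taking logarithms gives the formula. ∎

Apply the lemma with $\zeta=0$ and vanishing new weights. The Jacobian is bounded below, so the average in (13) is bounded below by a positive constant. That average is also at most $e^{E^2/2}$. Therefore
$$\ln P_q=r_{N-1}(s)+O(1).\tag{18}$$

Next let $f$ be symmetric and continuous with compact support. Let $\mathcal F$ be a bounded Lipschitz function of finitely many integrals of such functions against $\rho_N^{(1)}$ and $\rho_N^{(2)}$. Consider all insertions of type $d$ for which $\omega$ or $\omega^+$ is regular. Integrate $\mathcal F f(\zeta)/\Lambda$ over them against the weight of $\omega^+$, once using $\omega^+$ as the variable and once using $\omega$. This gives
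$$\Big\langle\mathcal F\!\int f\,\mathrm d\rho_N^{(d)}\Big\rangle_{n,s}=\frac{Z_{n-d}(s)}{z_0^dZ_n(s)}\Big\langle\mathcal F\,\frac d\pi\int f\,(1-\phi*\rho_N)_+\big(\kappa e^{-s\phi-\phi*\nu_N}\big)^d\,\mathrm d\mathfrak m_d\Big\rangle_{n-d,s}+o(1),\tag{19}$$
with both averages restricted to regular configurations.

The factors in (19) arise as follows. Integrating (10) over the sign or phase of $w$ leaves $2\,\mathrm du\,\mathrm d\theta$ or $8\pi\,\mathrm du\,\mathrm dy\,\mathrm d\theta$. The range of $\theta$ is given by (16). Finally, $z_0e^{-(\xi^2+E^2)/2}=\kappa/2\pi$.

There are three kinds of error, and each is $o(1)$:

- Marked resonances with $\min(\theta,\tilde\theta)<\sqrt\Lambda$ are negligible by (R4).
- Positions $\zeta$ within $\delta$ of a point, of the origin, or (for pairs) of the real axis have negligible $\mathfrak n_d$-mass.
- Irregular values of the integration variable have probability $o(1)$, and the integrands remain bounded there. Indeed, the other configuration is regular and the Jacobian is at most one.

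### C. The integral equation

By Lemma 2, $r_n-r_{n-1}\ge-\varepsilon_N$ for some $\varepsilon_N\to0$, and we may assume $\varepsilon_N\ge1/\Lambda$. Put $J=\lceil\Lambda\varepsilon_N^{-1/2}\rceil$. Let $\mathcal I$ be the $J$ integers just below $N-1$, or the $J$ integers just above it.

The increments of $r_n$ over $\mathcal I$ sum to $O(\Lambda)=o(J)$. Since each is at least $-\varepsilon_N$, their absolute values have mean $o(1)$. So the prefactor in (19) is bounded and tends to one in mean over $\mathcal I$.

Average (19) over $n\in\mathcal I$ and pass to a subsequential limit in law, using Lemma 3. By (R5), $\nu_N$ tends to $\nu=\rho/(d\cdot\ell)\le C\mathfrak n$, and its potential converges as well. Since $\mathcal F$ and $f$ are arbitrary, the limit satisfies almost surely
$$\nu=\frac1\pi\big(\kappa e^{-U}\big)^d\,\mathfrak m,\qquad U=s\phi+\phi*\nu,\tag{20}$$
$$\rho=d\cdot\ell\,\nu,\qquad \ell+\phi*\rho=1.\tag{21}$$
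In particular, (20) has a symmetric solution with $U-s\phi$ bounded.

For $s=0$ the solution is explicit. Using $\int\phi(u+iy)\,\mathrm du=2\pi(1-|y|)$ for $|y|\le1$, one checks that (20) and (21) hold with
$$\nu=\nu_0,\qquad \kappa e^{-U_0}=\frac a{1-2a|y|},\qquad \ell=\frac{(1-a)^2}{1-2a|y|}.\tag{22}$$
Here $\nu_0$ and $\rho$ have masses $b/\pi$ and $a/\pi$ per unit length, and $U_0=b$ on the edges. With $v=U-U_0$, equation (20) becomes (6).

**Lemma 5.** *The solution $(U_s,\nu_s)$ of (20) is unique in the stated class. The integral $\tau(s)=\int \mathrm d(\nu_0-\nu_s)$ converges absolutely. For any bounded symmetric solution $\ell$ of (21),*
$$\tau'(s)=\int\phi\,\mathrm d\rho=1-\ell(0).\tag{23}$$

*Proof.* Take solutions for $s$ and $s'$. Put $V=U_s-U_{s'}$ and write $\nu_{s'}-\nu_s=V\mathfrak a$. By the mean value theorem and (14), $0\le\mathfrak a\le C\mathfrak n$. With $\mathcal KV=\phi*(V\mathfrak a)$ we have
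$$(1+\mathcal K)V=(s-s')\phi .$$

On symmetric functions in $L^2(\mathfrak a)$, the operator $\mathcal K$ is bounded and nonnegative. By the Schur test, conjugating it with $(1+\varepsilon|u|)^{\pm3/4}$ changes it by $O(\varepsilon^{3/4})$ in norm. Hence $1+\mathcal K$ has a uniformly bounded inverse on both spaces $L^2((1+|u|)^{\pm3/2}\mathfrak a)$.

Now $V$ belongs to the larger space and $\phi$ to the smaller. So $V$ belongs to the smaller space, with norm at most $C|s-s'|$. Taking $s'=s$ gives uniqueness. The smaller space embeds in $L^1(\mathfrak a)$, which gives absolute convergence.

Let $\ell,\rho$ solve (21) at $s$, and put $\mathfrak a_s=d\cdot\nu_s$. Then
$$\tau(s)-\tau(s')=\int V(\ell+\phi*\rho)\,\mathrm d\mathfrak a=(s-s')\int\phi\,\mathrm d\rho+\int V\ell\,\mathrm d(\mathfrak a-\mathfrak a_s).$$
The density of $\mathfrak a_s$ with respect to $\mathfrak a$ is $x/(e^x-1)$ at $x=d\cdot V$, so $|\mathfrak a-\mathfrak a_s|\le2|V|\mathfrak a$. The last integral is therefore $O((s-s')^2)$. ∎

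### D. The exponents

We have $-r_n'(s)=\langle\Phi\rangle_{n,s}$ and $\Phi/\Lambda=\phi*\rho_N(0)$. The latter is uniformly integrable, because $\langle e^{\varepsilon\Phi}\rangle_{n,s}=e^{r_n(s-\varepsilon)-r_n(s)}\le e^{C\Lambda}$ for small fixed $\varepsilon$. By Lemmas 3 and 5, the mean of $-r_n'(s)/\Lambda$ over $\mathcal I$ converges boundedly to $\tau'(s)$. Integrating from $s=0$, the mean of $r_n(s)/\Lambda$ tends to $-\tau(s)$.

Since $r_n-r_{n-1}\ge-\varepsilon_N$, the number $r_{N-1}$ lies between the means over the two choices of $\mathcal I$, up to an error $\varepsilon_NJ=o(\Lambda)$. Together with (18), this proves part (i).

The function $\tau$ is a limit of concave functions and $\tau(0)=0$. So $D_q=\tau(s)/s$ is nonincreasing. Since $\ell>0$, equations (21) and (23) give $0<\tau'<1$. They also give
$$\tau'(s)\le\frac2\pi\int\phi\,\kappa^de^{-ds\phi}\,\mathrm d\mathfrak m\longrightarrow0\qquad(s\to\infty).$$
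Finally, (22) and (23) give $D_1=\tau'(0)=1-(1-a)^2$. This proves part (ii).

## IV. Strong multifractality

Write $v=s\phi+h$, and give symmetric functions the norm $\sup(1+u^2)|h|$. Equation (6) says that $h$ is a fixed point of
$$h\mapsto-\phi*\big[(1-e^{-ds\phi-dh})\,\nu_0\big].$$
On the unit ball, for small complex $a$, the measure in brackets is bounded in modulus by $C|a|(1+u^2)^{-1}\mathfrak n$. The map is then an analytic contraction with constant $O(|a|)$. So $h$ and $\tau$ are analytic at $a=0$.

Put $f_d=1-e^{-ds\phi}$. One iteration gives $h=-(a/\pi)\,\phi*(f_1\mathfrak m_1)+O(a^2)$. Substituting in (7), we obtain
$$(q-1)D_q=\frac{a-2a^2}\pi\int_{\mathbb R}f_1\,\mathrm du+\frac{a^2}{\pi^2}\iint_{\mathbb R^2}f_1(u)\phi(u-u')f_1(u')\,\mathrm du\,\mathrm du'+\frac{a^2}\pi\int_Sf_2\,\mathrm du\,\mathrm dy+O(a^3).\tag{24}$$
An integration by parts gives
$$\int_{\mathbb R}f_1\,\mathrm du=4s\int_0^\infty\frac{u^{2s}\,\mathrm du}{(1+u^2)^{s+1}}=\frac{2\sqrt\pi\,\Gamma(s+1/2)}{\Gamma(s)},$$
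which yields the first formula in (iii). The case $q=1$ is covered by (ii).

For $q=2$ we have $f_1=(1+u^2)^{-1}$ on the real axis, and $f_2=2\operatorname{Re}(1+\mu^2)^{-1}-|1+\mu^2|^{-2}$. The three integrals in (24) equal $\pi$, $2\pi^2\ln\frac32$ and $2\pi-\frac\pi2\ln3$. This completes part (iii).

The interpolation of [9] takes $qD_q/(1-D_q)$ to be independent of $q$. With our $D_1$ it would give $D_2=a+a^2/2+O(a^3)$, so it is not exact for this ensemble.

## V. Weak multifractality

Fix $s\ne0$, since $q=1$ is covered by (ii), and let $a\ge1/2$. Write $v=\phi*\sigma$ with $\sigma=s\delta_0+\nu_s-\nu_0$. The total mass of $\sigma$ is $\mathcal M=s(1-D_q)$.

By (20), $U$ solves the Liouville equation in the upper half of the strip:
$$\Delta U=-4\kappa^2e^{-2U}\quad(0<y<\tfrac12),\qquad U_y=-2\kappa e^{-U}\quad(y=0^+,\ u\ne0).\tag{25}$$
We use standard estimates for logarithmic potentials. Away from the origin, $\nabla v$ is bounded and Hölder continuous up to both boundary lines. At the origin, $|\mu||\nabla(U-s\phi)|\to0$. Since $\sigma$ is finite, $v$ tends to zero at infinity and is integrable on horizontal lines, and $\nabla v$ is integrable on $S$.

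**The edge condition.** Put $\Sigma(k)=\int e^{-iku-|k|(1/2-y)}\,\mathrm d\sigma$. On the edge $y=1/2$, the Fourier transforms in $u$ are
$$\hat v=\pi\frac{1-e^{-|k|}}{|k|}\Sigma,\qquad \widehat{v_y}=-\pi(3-e^{-|k|})\Sigma .\tag{26}$$
Thus $v_y=-\psi v$ on the edge, where $\psi$ is the Fourier multiplier
$$\psi(k)=2|k|+k\coth\frac k2=2+2|k|+\sum_{j\ge1}\frac{4k^2}{k^2+4\pi^2j^2}.$$
Each term after the constant acts as $\int(f(u)-f(u'))\,\mathcal N(u-u')\,\mathrm du'$ with some $\mathcal N\ge0$. Hence $\psi f\ge2f$ at a global maximum of $f$. In particular, $v$ cannot attain a positive maximum or a negative minimum over the strip on an edge.

**Bounds uniform in $a$.** The function $sv$ is superharmonic where it is negative, and it tends to $+\infty$ at the origin. So $sv\ge0$. The total variation of $\sigma$ is then $|s|+|\tau|\le2|s|$, and consequently $m(y)=\int|v|\,\mathrm du\le C$.

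Put $t=1/(2a)-y$, which equals $t_1=1/(2b)$ on the edge. For $0<y<1/2$ we have $\Delta|v|=|1-e^{-2v}|/t^2$. Subharmonicity gives $|v|\le C$ on $y=1/4$, and the maximum principle extends this bound to $y\ge1/4$. In that region, for some $\alpha\in(1,2)$ independent of $a$,
$$\Delta|v|\ge\alpha(\alpha-1)|v|/t^2,\qquad m''\ge\alpha(\alpha-1)m/t^2,\qquad m'(\tfrac12)=-2m(\tfrac12).$$
The function $C\big(t^\alpha+\frac\alpha{\alpha-1}t_1^{2\alpha-1}t^{1-\alpha}\big)$ solves the corresponding differential equation and has zero derivative at the edge. By comparison it dominates both $|v|$ and $m$. Therefore
$$\|v(\cdot,y)\|_2\le Ct^\alpha\qquad(y\ge\tfrac14),\tag{27}$$
and the density of $\sigma$ on the same line has $L^2$ norm at most $Ct^{\alpha-2}$.

For $k_0\ge1$, it follows that $\Sigma$ has $L^2$ norm at most $Ck_0^{1-\alpha}$ on $|k|>k_0$. By (26) and (27), $\|\psi v\|_2\le Ck_0t_1^\alpha+Ck_0^{1-\alpha}$ on the edge. Thus, on the edge,
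$$b^2\|v\|_2^2+\|\psi v\|_2^2\to0\qquad(a\to1).\tag{28}$$

**A dilation identity.** Let $\mathbf r=(u,y)$. By (25), the Pohozaev field
$$\mathbf J=(\mathbf r\cdot\nabla U-1)\nabla U-\big(\tfrac12|\nabla U|^2+2\kappa^2e^{-2U}\big)\mathbf r$$
has zero divergence. Its flux out of a shrinking half-circle at the origin tends to $2\pi s(s+1)$. On the real axis, $J_y=\partial_u(2\kappa ue^{-U})$, and $ue^{-U}\to0$ at the origin because $s>-1/2$.

Subtract the field of $U_0$ and cut the strip at large $|u|$. The terms at the cuts vanish along a suitable sequence, by the integrability of $v$ and $\nabla v$. On the edge we have $U_y=-2b-\psi v$ and $\kappa e^{-U}=be^{-v}$. We obtain
$$2\pi s(s+1)=\int\Big[-2b\,uv_u-uv_u\,\psi v+(1+b)\psi v+\tfrac14\big((\psi v)^2-v_u^2\big)+b^2(1-e^{-2v})\Big]\mathrm du .$$

By (26), $\int v=\pi\mathcal M$ and $\int\psi v=2\pi\mathcal M$. So the terms linear in $v$ sum to $2\pi(1+b)^2\mathcal M$.

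The weighted bound in Lemma 5 puts $v$, $v_u$ and $\psi v$ in $L^2((1+|u|)^{3/2}\mathrm du)$. Plancherel's formula then gives
$$\int uv_u\,\psi v\,\mathrm du=\frac1{4\pi}\int(k\psi'-\psi)|\hat v|^2\,\mathrm dk,$$
and $k\psi'-\psi$ is bounded. Also $\|v_u\|_2\le\|\psi v\|_2$. All the nonlinear terms therefore tend to zero by (28).

We conclude that $(1+b)^2s(1-D_q)\to s(s+1)$. Since $1+b=1/(1-a)$, this proves part (iv). By (5), $b=g+O(1)$ at fixed $(\xi,E)$, so $D_q=1-q/g^2+o(g^{-2})$.

## VI. Conclusion

For the ensemble (3) and all $q>1/2$, equations (6) and (7) give the exponents of the local moments at every coupling. The two forms of $q$-dependence found in [6] by separate perturbative calculations are the two limits of this one function of $a$, with $N\to\infty$ taken first. The eigenfunctions are multifractal at every $g$, since $D_1>0$ while $D_q\to0$ for large $q$.

The product formula for $|\Psi|^2$ holds for any positions, but the insertion argument needs the Gibbs measure. We expect the same function $D_q(a)$ to describe equally spaced positions, and the Ruijsenaars–Schneider ensemble with coupling $a\in(0,1)$. We have not proved this, and we have not treated $q\le1/2$.

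## Appendix: Estimates for typical configurations

We prove Lemma 2. Throughout, $n=N+O(\sqrt N)$.

**1. Crude bounds and (R1).** The interaction between sites is repulsive. So for $s=0$ their $k$-point density, with respect to $\prod R\,\mathrm dX_m\mathrm dp_m$, is at most
$$(z_0+o(1))^k\prod_{m=1}^ke^{-(X_m+\xi)^2/2-p_m^2/2}.\tag{A1}$$
Hence $\|X\|>\Lambda$ has probability at most $e^{-c\Lambda^2}$. The same holds for $H$ by duality.

Also by (A1), $\|(RX)^{-1}\|>T$ has probability at most $C/T$. Given the positions, Wegner's estimate [16] bounds the probability of $\|H^{-1}\|>T$ by $Cn/T$. By (11), $\langle e^{s'\Phi}\rangle_{n,0}\le N^C$ for each $s'<1/2$. Together with Jensen's inequality this gives $|r_n(s)|\le C\Lambda$. By Hölder's inequality, events whose probability is smaller than every power of $N$ for $s=0$ keep this property for all our $s$.

Assume $\|X\|,\|H\|\le\Lambda$ and take $\lambda=u-i$. Then $\|(L-\lambda)^{-1}\|\le2$ and $(L^*-\lambda)^{-1}=\lambda^{-1}[RH(L-\lambda)^{-1}X-1]$. Therefore
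$$\prod_\alpha\frac{|\mu_\alpha-\lambda+i|}{|\mu_\alpha-\lambda|}=\big|1+ie^*(L^*-\lambda)^{-1}e\big|\le N^C .$$
Every factor is at least one. The factors with $|u_\alpha-u|\le1$ exceed a constant larger than one. This proves (R1).

**2. Weights of real resonances.** Let $A$ be Hermitian with $R[X,A]=i(ee^*-1)$. As in Lemma 1, its eigenvalues $t_j$ are simple, and in its eigenbasis $|X_{jk}|=1/(R|t_j-t_k|)$. So the $t_j$ are at least $1/(R\|X\|)$ apart.

Condition on the line $\{H-t\}$ at fixed $X$ with $\|X\|\le\Lambda$. Cut this line into intervals $I$ of length $1/(4R\Lambda)$, and keep those on which $\|H-t\|\le\Lambda$ somewhere. Along the line, $\mathrm d\mu_\alpha/\mathrm dt=-Rw_\alpha$. A real $\mu$ is an eigenvalue of $L$ exactly when $t$ is an eigenvalue of $H-\mu(RX)^{-1}$, and this happens at most once in $I$. The area formula gives
$$\frac1{|I|}\int_I\sum_{\mu_\alpha\text{ real}}|w_\alpha|(1+|u_\alpha|)^{-3/2}\,\mathrm dt\le C\Lambda .\tag{A2}$$

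On $I$ the Gaussian weight varies by a bounded factor. By (11), $e^\Phi=1+\sum c_j/(t_j-t)^2$, where $c_j\ge0$ and the $t_j$ are the eigenvalues of $H$. By the spacing bound, this is comparable on $I$ to $A_1+A_2/(t-t_0)^2$, with $A_1,A_2\ge0$ and $t_0$ the nearest eigenvalue. The conditional density of $t$ is therefore at most $C|I|^{-1}\big(1+(|I|/|t-t_0|)^\gamma\big)$.

A subset of $I$ of relative length $\varepsilon$ thus has conditional probability at most $C\varepsilon^{1-\gamma}$. By (A2) and duality, the real resonances satisfy (R2) with probability $1-o(1)$. Likewise $\|H^{-1}\|\le R\Lambda^2$ with probability $1-o(1)$.

**3. The ratio of partition functions.** Let $\mathcal J$ be the set of sites with $A_0\le X_0+\xi\le A_0+1$ and $|p_0-E|\ge1$. Choose $A_0\asymp\sqrt\Lambda$ so that
$$z_0\int_{\mathcal J}e^{-(X_0+\xi)^2/2-p_0^2/2}R\,\mathrm dX_0\,\mathrm dp_0=N^{1/20}.$$
By (A1), Chernoff's bound and step 1, the mean number of sites in $\mathcal J$ is at most $(1+o(1))N^{1/20}$ for every $s$.

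For a lower bound, take a typical configuration of $n-1$ sites and add a site in $\mathcal J$ with all $|X_0-X_m|\ge N^{-1/8}$. By the same Chernoff bound, only $O(N^{1/20})$ sites can obstruct this choice. The excluded fraction of the Gaussian mass of $\mathcal J$ is therefore $o(1)$.

Put $Y=(R(X-X_0))^{-1}$. The added interaction energy is $\operatorname{Tr}Y^2=O(N^{-3/4})$. By (11), $e^{\Phi/2}$ is the modulus of the ratio of the determinants of $A=H+i(RX)^{-1}$ and $A=H$. Each determinant is multiplied by a Schur complement
$$p_0-E+o(1)-e^*YA^{-1}Ye .$$
Substituting $ee^*=1-i[Y^{-1},A]$ gives $e^*YA^{-1}Ye=\operatorname{Tr}Y^2A^{-1}$.

In Hilbert–Schmidt norm, $\|Y^2\|_2\le CN^{-5/4}$ and $\|A^{-1}\|_2\le CR\Lambda^2$. For $A=H$ the last bound follows from step 2. For the other matrix it follows from $A^{-1}=(L+i)^{-1}RX$ and
$$\|(L+i)^{-1}\|_2^2\le2\,|\operatorname{Im}\operatorname{Tr}(L+i)^{-1}|\le C\Lambda .$$
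Hence $\Phi$ changes by $o(1)$.

The mean number of sites in $\mathcal J$ is thus at least $(1-o(1))N^{1/20}Z_{n-1}(s)/(z_0Z_n(s))$. Comparing with the upper bound gives $Z_{n-1}(s)/Z_n(s)\le z_0+o(1)$.

**4. Removal of resonances.** Let $\mathcal B_\zeta$ be the operator $\epsilon_\mu\mapsto B_\zeta(\mu)\epsilon_\mu$, and let $\hat\epsilon_\zeta=\epsilon_\zeta/\|\epsilon_\zeta\|$. The Gram matrix gives $\|\mathcal B_\zeta f\|^2=\|f\|^2-|\hat\epsilon_\zeta^*f|^2$. So for Hermitian $A=\sum w_\alpha\Pi_{\mu_\alpha}$, the operator $\mathcal B_\zeta A\mathcal B_\zeta^*$ is equivalent to the compression of $A$ to $\epsilon_\zeta^\perp$. Its weights are $w_\alpha h_\zeta(\mu_\alpha)$, where
$$h_\zeta(\mu)=\frac{(\mu-\zeta)(\mu-\bar\zeta)}{(\mu-\bar\zeta+i)(\mu-\zeta-i)}.$$
The block form of the compression gives
$$\mathcal E_\xi(A)-\mathcal E_\xi(\mathcal B_\zeta A\mathcal B_\zeta^*)\ge\tfrac14\|A\hat\epsilon_\zeta\|^2-\xi^2.\tag{A3}$$

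*Pairs.* To remove $\{\zeta,\bar\zeta\}$, multiply all $w_\beta$ by $h_\zeta(\mu_\beta)$ and all $\tilde w_\beta$ by $h_{\bar\zeta}(\mu_\beta)$. Both multipliers vanish on the pair, and their product is $1/F_\beta$. So (9) holds for the remaining configuration. The measure (10) is preserved, and by (A3) the energies increase by at most a constant.

Put $\hat w=w/\sqrt{1-4y^2}$ for the removed pair. Project $X\hat\epsilon_\zeta$ on the direction in $\operatorname{span}(\epsilon_\zeta,\epsilon_{\bar\zeta})$ orthogonal to $\epsilon_\zeta$. This gives $\frac14\|X\hat\epsilon_\zeta\|^2\ge y^2|\hat w-\hat w_0|^2$, with $\hat w_0$ independent of $w$. Moreover,
$$\int_{|\hat w|>T}e^{-y^2|\hat w-\hat w_0|^2}\frac{\mathrm d^2\hat w}{|\hat w|^2}\le\pi\ln\big(1+(yT)^{-2}\big),$$
because the exponential is at most one and has integral $\pi/y^2$.

By step 3, pairs with $W>T$ therefore have mean density at most $C\ln(1+(yT)^{-2})\,\mathfrak n_2$. In $|u|\le1$, with probability $1-o(1)$ no pair has $W>\Lambda$. In every other window the mean number of pairs with $W>T$ is at most $C/T$, so their sum $\sum_{W>1}W^{3/4}$ has bounded mean. Since $\sum_j(1+|j|)^{-9/8}<\infty$, the total contribution of these pairs to (R2) has a bounded moment of order $3/4$. Pairs with $W\le1$ contribute $O(\Lambda)$. With duality this completes (R2).

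*Real resonances.* To remove a set $T_1\cup T_2$ of real points, multiply the $w_\beta$ by $\prod_{\zeta\in T_1}h_\zeta(\mu_\beta)$ and the $\tilde w_\beta$ by $\prod_{\zeta\in T_2}h_\zeta(\mu_\beta)$. Then discard the leftover terms, which come from $T_2$ in $X$ and from $T_1$ in $H$. Again (9) and (10) are preserved. If the discarded terms have trace norm at most $1/\Lambda$, the energies increase by at most a constant per point.

In $|u|\le3K$, (R2) gives $W_\alpha,\tilde W_\alpha\le\Lambda^{15}$. There the condition on the discarded terms holds in three cases:

- at least $\sqrt\Lambda$ points in one window, split into halves, because $h_\zeta\le1/2$ at real points of that window;
- two points at distance less than $\delta$, one in each set;
- one point with $\min(W,\tilde W)\le1/\Lambda$.

Consider $k=O(\Lambda)$ resonances in $|u|\le3K$ that are all pairs or fall under one of these cases. Integrating over the remaining configuration and using step 3, we find that their joint intensity on (R1) and (R2) is bounded by
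$$C^k\prod_{j=1}^ke^{-ds\phi(\mu_j)}\,\mathrm d\mathfrak m_d(\mu_j)\,\mathrm d\theta_j .\tag{A4}$$
The removal does not move the other points, so the domain of integration may depend on their positions.

**5. Conditions (R3)–(R5).** In $|u|\le3K$ we have $\theta_\alpha,\tilde\theta_\alpha\ge-15\ln\Lambda$. If $\ell_\alpha\le\eta$ with $\eta\ge\Lambda^{-1/2}$, then (16) confines $\theta_\alpha$ to an interval of length at most $C\eta\Lambda+\ln_+|\mu_\alpha|^{-1}$.

By (14) and (A4), the probability of finding $k\ge\sqrt\Lambda$ such resonances of type $d$ in $Q$ is at most $(C\eta\Lambda\mathfrak n_d(Q))^k/k!$. At the threshold in (R3), with a large enough constant, this is below $2^{-\sqrt\Lambda}$. There are only $\Lambda^{O(1)}$ choices of $Q$ and $\eta$.

For the separation, apply (A4) to two close real points, or to one pair close to another point or to its own conjugate. The mean number of violations is at most $\Lambda^C\delta^{c}$. This proves (R3).

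For (R4), the variable $\theta_\alpha$ lies in two intervals of length $O(\sqrt\Lambda)$, and the same factorial bound applies.

If $\ell_\alpha$ were not bounded below by a positive constant in $|u|\le K$, translating to the offending points would contradict Lemma 3. This gives the first half of (R5). By (16), every real resonance near the origin then has $\min(W,\tilde W)\le1/\Lambda$. So (A4) applies with $k=1$, and the probability of a point within $\delta$ of the origin is at most $C\Lambda\delta^{1-\gamma}$. This completes the proof of Lemma 2. ∎

## References

[1] F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).

[2] L. S. Levitov, Phys. Rev. Lett. **64**, 547 (1990).

[3] H. E. Castillo et al., arXiv:cond-mat/9706084.

[4] A. D. Mirlin and F. Evers, Phys. Rev. B **62**, 7920 (2000); V. E. Kravtsov, A. Ossipov, O. M. Yevtushenko and E. Cuevas, Phys. Rev. B **82**, 161102(R) (2010); I. Rushkin, A. Ossipov and Y. V. Fyodorov, arXiv:1101.4532.

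[5] E. Bogomolny, O. Giraud and C. Schmit, Phys. Rev. Lett. **103**, 054103 (2009); arXiv:1104.3777.

[6] E. Bogomolny and O. Giraud, *Perturbation approach to multifractal dimensions for certain critical random matrix ensembles*, arXiv:1106.5898.

[7] E. Bogomolny and O. Giraud, arXiv:1112.2164.

[8] E. Bogomolny and O. Giraud, arXiv:1011.3686.

[9] J. A. Méndez-Bermúdez, A. Alcázar-López and I. Varga, arXiv:1201.6353; arXiv:1303.5665.

[10] S. N. M. Ruijsenaars, Commun. Math. Phys. **115**, 127 (1988); Publ. RIMS Kyoto Univ. **30**, 865 (1994).

[11] G. Wilson, Invent. Math. **133**, 1 (1998).

[12] H.-O. Georgii, Commun. Math. Phys. **48**, 31 (1976); X. X. Nguyen and H. Zessin, Math. Nachr. **88**, 105 (1979).

[13] H. Spohn, *Hydrodynamic scales of integrable many-particle systems*, arXiv:2301.08504, Chapter 11.

[14] D. Kazhdan, B. Kostant and S. Sternberg, Comm. Pure Appl. Math. **31**, 481 (1978).

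[15] G. Gallavotti and C. Marchioro, J. Math. Anal. Appl. **44**, 661 (1973); see also R. K. Bhaduri, M. V. N. Murthy and D. Sen, J. Phys. A **43**, 045002 (2010).

[16] F. Wegner, Z. Phys. B **44**, 9 (1981).
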